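# Effective Sample Size in Spatio-Temporal Causal Inference: Bounded Responses under Unrestricted Spatial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatio-temporal datasets often cover many locations but few time points. If nothing is assumed about the spatial dependence of the noise, how much can additional locations tell us about a causal effect? We answer this question for a bounded response and a constant effect in the latent spatial confounder model of Christiansen et al. (2020). The covariate histories of the locations define a convex polytope, whose first Dirichlet eigenvalue we denote by $\lambda$. For every design, the minimax mean squared error is within universal constants of $1/\lambda$. It is asymptotic to $1/(4\lambda)$ when no single observation dominates, uniformly in the number of locations. For typical binary designs with $n$ locations and $m$ time points, the resulting effective sample size is of order $m^2\min\{\log(1+n/m),m\}$, and we find sharp constants in three regimes. The error can thus be as small as $m^{-3}$, whereas no linear estimator improves on the order $m^{-2}$. We give a simple convex procedure that attains the optimal order for these designs. We also show that the time-permutation test, with a suitable statistic, attains the optimal detection rate.

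## 1 Introduction

### 1.1 Spatial dependence and sample size

Satellite data make it easy to observe more locations, while observing more years requires waiting. Measurements at different locations are dependent, however, so counting them overstates the available information. One can model this dependence, or one can leave it unrestricted and regard each year as a single multivariate observation (Driscoll and Kraay, 1998). The second approach is robust, but it suggests that the effective sample size is just the number of years.

### 1.2 Latent spatial confounders

Christiansen et al. (2020) study the influence of conflict on forest loss in Colombia, with roughly ten thousand grid cells and fewer than twenty years. In their *latent spatial confounder model* (LSCM), the response at location $s$ and time $t$ is

$$Y_s^t=f(X_s^t,H_s,\varepsilon_s^t).$$

The hidden confounder $H_s$ is constant in time. The error fields $\boldsymbol\varepsilon^1,\boldsymbol\varepsilon^2,\dots$ are i.i.d. and independent of $(\mathbf X,\mathbf H)$. The marginal laws of $H_s$ and $\varepsilon_s^t$ do not depend on $s$, and their spatial dependence is arbitrary.

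Christiansen et al. estimate the average causal effect by averaging location-wise regressions, and they test for an effect by permuting the years. They prove consistency under further conditions and a finite-sample level guarantee. They study power by simulation, adding a constant effect $\beta X_s^t$ to bounded noise.

### 1.3 What is an additional location worth?

We ask how accurately such a constant effect can be learned by any method. Like forest loss within a grid cell, our response is bounded. With a binary covariate coded as $\pm1$ and a response in $[-1,1]$, the answer for typical designs is as follows.

| $n$ locations, $m$ time points | Asymptotic minimax mean squared error |
|---|---|
| $n=o(m)$ | $1/(\pi^2nm)$ |
| $n/m\to\infty$ and $\log n=o(m)$ | $1/(2m^2\log(n/m))$ |
| all $2^m$ covariate histories occur | $1.595\ldots/m^3$ |

Even under the least favorable dependence, new locations keep adding information until $n$ is exponential in $m$. The gain beyond $m^2$ is unavailable to linear estimators, and it disappears if Gaussian noise is allowed.

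### 1.4 Contributions and outline

Our main result expresses the minimax risk of an arbitrary design through a Dirichlet eigenvalue (Section 2.2). We then evaluate this eigenvalue for binary covariates and construct an explicit estimator (Section 2.3). Section 3 treats the resampling test. Earlier work is discussed in Appendix A, and the proofs are in Appendices B and C.

## 2 Quantifying the information about a causal effect

We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_m$ for the standard basis of $\mathbb R^m$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Bounded constant-effect model

The *design* is the matrix $X=(X_s^t)\in\mathbb R^{n\times m}$. Let $\bar X_s$ be the mean of row $s$, and put $x_s^t=X_s^t-\bar X_s$. The matrix $x$ has rows $x_s\in\mathbb R^m$ and columns $x^t\in\mathbb R^n$, and $\sum_tx^t=0$. We assume $x\neq0$ and set $Q=[-1,1]^n$.

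**Definition 1 (Bounded constant-effect model).** The model $\mathcal M(X)$ consists of all pairs of a number $\beta$ and a law $P$ on $\mathbb R^n$ such that the observations

$$Y^t=\beta x^t+\xi^t,\qquad \xi^1,\dots,\xi^m\ \text{i.i.d. with law }P,$$

lie in $Q$ almost surely. Its *minimax risk* is

$$R(X)=\inf_{\hat\beta}\sup_{(\beta,P)\in\mathcal M(X)}\mathbb E(\hat\beta-\beta)^2 .$$

Averaging the constraints $\xi^1+\beta x^t\in Q$ over $t$ shows that $P$ is itself supported on $Q$.

Definition 1 describes the conditional law, given $(\mathbf X,\mathbf H)$, of an LSCM with response in $[-1,1]$ and $f(u,h,e)=\beta u+f_2(h,e)$. Here $\xi_s^t=\beta\bar X_s+f_2(H_s,\varepsilon_s^t)$, and $\beta$ is the slope of the average causal effect.

Conversely, every element of $\mathcal M(X)$ arises in this way. Take $H_s=s+U$ modulo $n$ with $U$ uniform, and assign row $H_s$ of $X$ to location $s$. Let $\boldsymbol\varepsilon^t$ follow a copula of $P$, and let $f_2(h,\cdot)+\beta\bar X_h$ be the $h$th marginal quantile function of $P$. Conditioning on $U=0$ gives $(\beta,P)$.

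In particular, the noise law may be related to the design, because both depend on the hidden confounder.

### 2.2 The minimax risk

**Definition 2 (Design polytope).** Let $\mathcal V\subseteq\mathbb R^m$ be the row space of $x$. The *design polytope* is

$$K=\{a\in\mathcal V:\ |\langle x_s,a\rangle|<1\text{ for all }s\}.$$

Its first Dirichlet eigenvalue is

$$\lambda=\lambda_1(K)=\inf_{0\neq u\in H_0^1(K)}\frac{\int_K|\nabla u|^2}{\int_Ku^2}.$$

We also put $r=\max_{s,t}|x_s^t|$ and $\kappa=r/\sqrt\lambda$.

For each nonzero row, $K$ lies in a slab of half-width $1/|x_s|$. Hence $\lambda\ge\pi^2r^2/4$, that is, $\kappa\le2/\pi$. A small $\kappa$ means that no single observation dominates.

**Theorem 3 (Minimax risk).** *For all $n$, $m$ and $X$,*

$$\Big(1+(\pi\kappa/2)^{2/3}\Big)^{-3}\ \le\ 4\lambda\,R(X)\ \le\ 1+C\kappa^{1/24}.$$

*In particular, $1/(32\lambda)\le R(X)\le C/\lambda$ for every design, and $R(X)\sim1/(4\lambda)$ along any sequence of designs with $\kappa\to0$.*

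To see why $K$ appears, consider noise of the form $\xi^t=xA^t$. The causal effect then shifts $A^t$ by $\beta e_t$. Since the law of $A^t$ cannot depend on $t$, a single law must hide all $m$ of these shifts. Boundedness confines this law to $K$, and $4\lambda$ is the least total Fisher information that such a law can have. Each new covariate history adds two constraints to $K$ and makes hiding more difficult.

The harder half of the theorem is that one estimator attains this bound for all noise laws. Each of the $m$ shifts is observed only once, and the dimension $n$ is unrestricted, so fixed-dimensional asymptotics do not apply. Appendix B constructs a suitable estimating equation from eigenfunctions of sections of a cube.

### 2.3 Binary covariates

We call $X$ *binary* if its entries are $\pm1$. Recoding both the covariate and the response from $[0,1]$ to $[-1,1]$ leaves $\beta$ unchanged. For binary designs $r\le2$, so Theorem 3 gives $R(X)\sim1/(4\lambda)$ whenever $R(X)\to0$.

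#### 2.3.1 Rates and constants

**Proposition 4 (Largest possible information).** *Every binary design satisfies $4\lambda\le\pi^2nm$. If $n\ge2m$, it also satisfies*

$$4\lambda\le m^2\Big(\big(2\log(n/m)\big)^{1/3}+\pi^{2/3}\Big)^3 .$$

*In both bounds, $n$ may be replaced by $\min(n,2^m)$.*

Most binary designs attain the order of these bounds. Define

$$N(n,m)=m^2\min\{\log(1+n/m),\,m\}.$$

**Theorem 5 (Effective sample size).** *Every binary design has $R(X)\ge c/N(n,m)$. If $X$ is drawn uniformly from $\{-1,1\}^{n\times m}$, then:*

1. *With probability at least $1-Ce^{-cm}$, we have $R(X)\le C/N(n,m)$.*
2. *If $n=o(m)$, then $\pi^2nm\,R(X)\to1$ in probability.*
3. *If $n/m\to\infty$ and $\log n=o(m)$, then $2m^2\log(n/m)\,R(X)\to1$ in probability.*

Drawing $X$ at random only serves to describe typical designs. It is not a randomized experiment, since the supremum over noise laws is taken after $X$ has been drawn. By Proposition 4, no binary design improves on the constants in parts 2 and 3.

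#### 2.3.2 An explicit estimator

The estimator behind Theorem 3 requires high-dimensional eigenfunctions. For typical binary designs, the optimal order is attained by the *softmax estimator*

$$\hat\beta_\theta\in\operatorname*{argmin}_{|b|\le1}\ \sum_{t=1}^m\log\sum_{s=1}^n\exp\big(\theta(Y_s^t-bx_s^t)\big).$$

This is a convex problem in one variable, and evaluating the objective takes $O(nm)$ operations.

**Proposition 6 (Risk of the softmax estimator).** *Let $X$ be binary, let $1\le k<n$, and put*

$$\theta=\tfrac12\log(n/k),\qquad \Gamma=\max_{S\subseteq\{1,\dots,n\},\,|S|=k}\Big|\frac1k\sum_{s\in S}x_s\Big|^2 .$$

*If $\min_s|x_s|^2\ge3m/4$ and $\Gamma\le m/4$, then throughout $\mathcal M(X)$,*

$$\mathbb E(\hat\beta_\theta-\beta)^2\le\frac{64\,\Gamma}{\theta^2m^2}+Ce^{-cm}.$$

For $2m\le n\le e^{m/32}$, the proof of Theorem 5 uses $k=m$. Some nonlinearity is necessary, as the next result shows.

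**Proposition 7 (Limit of linear estimators).** *Let $X$ be binary. Every estimator $w_0+\sum_{s,t}w_s^tY_s^t$ whose coefficients depend only on $X$ has worst-case risk at least $1/(4+2\pi m^2)$ over $\mathcal M(X)$.*

This class includes the fixed-effects estimator and the average of location-wise least squares slopes used by Christiansen et al.

#### 2.3.3 An example design

**Example 8 (All histories occur).** Suppose that every vector in $\{-1,1\}^m$ is a row of $X$. Then

$$K=\Big\{a:\sum_ta_t=0,\ \sum_t|a_t|<1\Big\}.$$

Let $-z_*=-1.01879\ldots$ be the largest zero of the derivative of the Airy function. We show in Appendix C.6 that

$$R(X)\sim\frac{27}{16z_*^3\,m^3}\qquad(m\to\infty).$$

By Proposition 7, every linear estimator loses a factor of at least order $m$ in this design.

#### 2.3.4 Role of the assumptions

Boundedness is needed for any improvement on $m^{-2}$. For a binary design, let $\xi^t=xg^t/\sqrt m$ with independent standard Gaussian vectors $g^t\in\mathbb R^m$. All noise variances are at most one. The data are a function of $(g^t+\beta\sqrt m\,e_t)_{t\le m}$, whose Fisher information is only $m^2$.

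Some restriction on the effect is needed for any improvement on $m^{-1}$. In the LSCM $Y_s^t=X_s^t\varepsilon^t$ with a common shock $\varepsilon^t\in\{-1,1\}$, the average causal effect has slope $\mathbb E\varepsilon^1$. The data amount to $m$ coin flips, however large $n$ is.

## 3 Testing for small causal effects

The resampling test of Christiansen et al. evaluates a statistic $\hat T$ on $B$ datasets $(Y^{\sigma(1)},\dots,Y^{\sigma(m)})$, with independent uniform permutations $\sigma$ and with $X$ held fixed. If $M$ of these values are at least as large as the observed one, it rejects when $(1+M)/(1+B)\le\alpha$.

In any LSCM without a causal effect, the $Y^t$ are i.i.d. given $(\mathbf X,\mathbf H)$. The test therefore has conditional level $\alpha$ for every statistic. With the right statistic, no other test detects effects of smaller order.

**Theorem 9 (Optimal detection rate).** *Let $\alpha,\gamma\in(0,1)$ and $B\ge2/\alpha$.*

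1. *There is a constant $C_*$, depending only on $\alpha$ and $\gamma$, with the following property. For every design with $\kappa\le1/C_*$, there is a statistic for which the resampling test has power at least $1-\gamma$ at all $(\beta,P)\in\mathcal M(X)$ with $|\beta|\ge C_*/\sqrt\lambda$.*
2. *For every design there is a law $P$ such that $(\beta,P)\in\mathcal M(X)$ whenever $|\beta|\le1/(2\sqrt\lambda)$. For these $\beta$, every test of level $\alpha$ at $(0,P)$ has power at most $\alpha+2|\beta|\sqrt\lambda$ at $(\beta,P)$.*

## 4 Conclusions and future work

Under unrestricted spatial dependence, the information that bounded data carry about a constant causal effect is measured by $4\lambda$. This quantity depends only on the set of distinct covariate histories. Repeating a history adds nothing in the worst case, while sufficiently diverse histories raise the effective sample size from order $m$ to order $m^3$.

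We have not optimized the constant $C$ or the exponent $1/24$ in Theorem 3. The upper bound therefore gives no useful numerical guarantee for a time series as short as the Colombian one. Two further questions remain open here. One is whether the sharp constant can be attained in polynomial time for all designs. The other is whether the gain beyond $m^2$ persists when the slope varies with the hidden confounder and the target is its spatial average.

## Appendix A: Existing work

Inference that treats years or other clusters as the sampling units is well developed (Driscoll and Kraay, 1998; Hansen, 2007). That literature provides valid standard errors for given estimators. Barrios et al. (2012) show that randomizing the covariate can make spatial correlation harmless, an option that confounding removes. Armstrong et al. (2022) use linear weights with small spectral norm to guard against a low-rank nuisance term. With sufficiently rich covariates, their estimation error has order $1/\min(n,m)$. Their model differs from ours, but for $n\ge m$ this order matches the barrier in Proposition 7.

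The closest methodological precedent is Huber's (1964, 1974) use of least informative distributions and their monotone scores. For one location, $4\lambda=\pi^2|x_1|^2$, and Theorem 3 reduces to the classical answer given by the squared-cosine density. Dirichlet eigenvalues also describe second-order risks for bounded normal means (Bickel, 1981). The identity between $4\lambda_1(K)$ and the least trace of a Fisher information matrix on $K$ is known; Smirnov and Vershynin (2026) use it in discrepancy theory. Our lower bound combines this identity with the van Trees inequality. To our knowledge, the matching bound for all designs and dimensions, and the resulting rates, are new.

Hull (2026) and Sudijono et al. (2026) determine minimax procedures for randomized experiments with bounded outcomes. There, nonlinear estimators improve only the second-order term. Sudijono et al. express that term through the same Airy operator that appears in Example 8.

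Proposition 4 is a spectral analogue of the volume bound of Ball and Pajor (1990) for intersections of slabs. The scale $\sqrt{\log(n/m)}$ is familiar from random sign polytopes (Litvak et al., 2005). Naszódi (2019) uses the $\varepsilon$-net theorem to control random polytopes, as we do in Appendix C.3. The vector-field bounds in Appendices C.3 and C.6 are the standard arguments of Cheeger and Barta.

## Appendix B: Construction of the optimal score

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\mathcal V$, and write $\|a\|_x=\|xa\|_\infty$ for $a\in\mathbb R^m$. Let $\phi\ge0$ be the first eigenfunction of $K$, extended by zero to $\mathcal V$ and normalized so that $\int\phi^2=1$. Then $\int|\nabla\phi|^2=\lambda$.

We use two results of Brascamp and Lieb (1976, Section 6) on nonempty bounded open convex sets. The first Dirichlet eigenfunction of such a set is log-concave, and

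$$\lambda_1\big(\tfrac12(\Omega_0+\Omega_1)\big)\le\tfrac12\big(\lambda_1(\Omega_0)+\lambda_1(\Omega_1)\big).\tag{1}$$

Throughout this appendix, $0<\eta\le1/110$ and $\kappa\le\eta^{24}$. We set

$$G=2\sqrt\lambda/\eta,\qquad\delta_0=\eta^{-4}/\sqrt\lambda,\qquad\lambda'=(1-55\eta)\lambda\ge\lambda/2 .$$

For $|\delta|\le\delta_0$ we then have $\|\delta e_t\|_x\le\delta_0r\le\eta^{20}$.

**Lemma 10 (A nearly shift-invariant kernel).** *There are a probability density $\rho$ on $\mathbb R^m$, vanishing outside $\{\|b\|_x\le2\eta\}$, and a function $\rho_-\ge0$ with $\int\rho_-\ge1-9\eta^3$, such that*

$$\rho(b-\delta e_t)\ge\rho_-(b)\qquad\text{for all }b,\ t\text{ and }|\delta|\le\delta_0 .$$

*Proof.* Put $\tau=\delta_0/\eta^3$. Let $\ell(b)=\prod_t(2\tau)^{-1}e^{-|b_t|/\tau}$ be a product Laplace density, and let $F(u)=\int_{\|b\|_x\le u}\ell$.

We first bound $F(\eta)$ from below. Let $\tilde\phi$ be the normalized first eigenfunction of $(\eta/2)K$, and put

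$$h(b)=\int_{\mathcal V}\tilde\phi(a)\tilde\phi(a+\Pi b)\,da .$$

Then $h(b)\le\mathbf 1\{\|b\|_x\le\eta\}$. By Plancherel's theorem, $h$ is the characteristic function of a probability measure $\nu$ on $\mathcal V$ with $\int|\omega|^2d\nu=4\lambda/\eta^2$. The inequality $1+u\le e^u$ and Jensen's inequality give

$$F(\eta)\ge\int h\ell=\int\prod_t\frac1{1+\tau^2\omega_t^2}\,d\nu(\omega)\ge e^{-4\tau^2\lambda/\eta^2}=e^{-4\eta^{-16}}.$$

Now let $J=\lfloor\eta^{-19}\rfloor$ and $u_j=\eta+j\eta^{20}\le2\eta$ for $0\le j\le J$. The product of the $J$ ratios $F(u_{j-1})/F(u_j)$ is at least $F(\eta)$, so one of them is at least $e^{-8\eta^3}$. For this $j$, define

$$\rho=\frac{\ell\,\mathbf 1\{\|\cdot\|_x\le u_j\}}{F(u_j)},\qquad\rho_-=e^{-\eta^3}\,\frac{\ell\,\mathbf 1\{\|\cdot\|_x\le u_{j-1}\}}{F(u_j)} .$$

Then $\int\rho_-\ge e^{-9\eta^3}\ge 1-9\eta^3$. A shift by $\delta e_t$ changes $\|b\|_x$ by at most $\eta^{20}$ and $\log\ell(b)$ by at most $\eta^3$. This gives the pointwise inequality. ∎

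**Lemma 11 (Monotone score).** *There are Borel functions $\psi_t,d_t:Q\to\mathbb R$, $t=1,\dots,m$, such that the following hold for all $y\in Q$, with $\psi=(\psi_1,\dots,\psi_m)$.*

*(a) $\sum_t\psi_t(y)=0$ and $|\psi(y)|\le G$.*

*(b) $0\le d_t(y)\le G/\delta_0$ and $\sum_td_t(y)\ge\lambda'+|\psi(y)|^2$.*

*(c) On the interval where $y+\delta x^t\in Q$, the map $\delta\mapsto\psi_t(y+\delta x^t)$ is continuous and nondecreasing, and*

$$|\psi_t(y+\delta x^t)-\psi_t(y)|\ge\min(|\delta|,\delta_0)\,d_t(y).$$

*Proof. Step 1: sections of an enlarged cube.* For $z\in\mathbb R^n$, let

$$K_z=\{a\in\mathcal V:\|z+xa\|_\infty<1+5\eta\},$$

and suppose that this set is nonempty. Since $\frac12(K_z-K_z)\subseteq(1+5\eta)K$, inequality (1) and domain monotonicity give

$$\lambda_1(K_z)\ge\frac{\lambda}{(1+5\eta)^2}\ge(1-10\eta)\lambda .$$

Let $V_z$ be minus the logarithm of the positive normalized first eigenfunction of $K_z$. It is smooth and convex on $K_z$, and the eigenvalue equation reads

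$$\Delta V_z=\lambda_1(K_z)+|\nabla V_z|^2.\tag{2}$$

*Step 2: a gradient bound.* For $a\in\mathbb R^m$ with $\|z+xa\|_\infty<1+4\eta$, define

$$U_z(a)=\int_KV_z(\Pi a+\eta b)\,\phi(b)^2\,db .$$

The arguments of $V_z$ range over a relatively compact subset of $K_z$, so $U_z$ is smooth and convex. The vector $(1,\dots,1)$ is orthogonal to $\mathcal V$, so $\sum_t\partial_tU_z=0$.

Let $A=\int_K|\nabla V_z(\Pi a+\eta b)|^2\phi(b)^2db$. By (2), integration by parts and the Cauchy–Schwarz inequality,

$$A\le\int_K\Delta V_z(\Pi a+\eta b)\,\phi^2\,db=-\frac2\eta\int_K\langle\nabla V_z(\Pi a+\eta b),\nabla\phi\rangle\,\phi\,db\le\frac2\eta\sqrt{A\lambda}.$$

Thus $A\le G^2$. Jensen's inequality gives $|\nabla U_z(a)|^2\le A$. Using (2) once more, we obtain

$$|\nabla U_z|\le G,\qquad\Delta U_z\ge(1-10\eta)\lambda+|\nabla U_z|^2.\tag{3}$$

*Step 3: the score.* Write $y\in Q$ uniquely as $y=y^\perp+xa$, with $a\in\mathcal V$ and $y^\perp$ orthogonal to the columns of $x$. Obtain $z$ by rounding each coordinate of $y^\perp$ down to $\eta\mathbb Z$. Only finitely many $z$ occur, and $\|z+xa\|_\infty\le1+\eta$. With $U=U_z$, define the Borel functions

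$$\psi_t(y)=\int\partial_tU(a+b)\,\rho(b)\,db,\qquad d_t(y)=\int\partial_t^2U(a+b)\,\rho_-(b)\,db .$$

Part (a) follows from Step 2, and $d_t\ge0$ by convexity.

Next consider

$$g(\delta)=\int\partial_tU(a+\delta e_t+b)\,\rho(b)\,db$$

on the interval where $\|z+x(a+\delta e_t)\|_\infty<1+2\eta$. This interval contains $[-\delta_0,\delta_0]$ and every $\delta$ with $y+\delta x^t\in Q$. For the latter $\delta$ we have $g(\delta)=\psi_t(y+\delta x^t)$, because adding $\delta x^t$ does not change $z$. Moreover,

$$g'(\delta)=\int\partial_t^2U(a+b)\,\rho(b-\delta e_t)\,db\ge0 .$$

By Lemma 10, $g'(\delta)\ge d_t(y)$ for $|\delta|\le\delta_0$. This proves (c). It also gives $2\delta_0d_t(y)\le g(\delta_0)-g(-\delta_0)\le2G$.

Finally, $\rho_-\le\rho$ and $\int(\rho-\rho_-)\le9\eta^3$. By (3) and Jensen's inequality,

$$\sum_td_t(y)\ge\int\big((1-10\eta)\lambda+|\nabla U(a+b)|^2\big)\rho_-(b)\,db\ge(1-10\eta)\lambda+|\psi(y)|^2-9\eta^3(\lambda+G^2).$$

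Since $9\eta^3(\lambda+G^2)\le45\eta\lambda$, part (b) follows. ∎

**Lemma 12 (Concentration).** *Let $\xi^1,\dots,\xi^m$ be i.i.d. in $Q$, and put*

$$Z=\sum_t\psi_t(\xi^t),\qquad D=\sum_td_t(\xi^t),\qquad v=\mathbb E|\psi(\xi^1)|^2 .$$

*Then $\mathbb EZ^2\le v$, and the event*

$$\mathcal E=\{D\ge(1-\eta)(\lambda'+v),\ \ |Z|\le\delta_0\lambda/4\}$$

*has probability at least $1-Ce^{-c/\eta}$. On $\mathcal E$, we have $D\ge\lambda/3$.*

*Proof.* Since the $\xi^t$ have a common law,

$$\mathbb EZ=\mathbb E\sum_t\psi_t(\xi^1)=0,\qquad\mathbb ED=\mathbb E\sum_td_t(\xi^1)\ge\lambda'+v .$$

Independence gives $\mathbb EZ^2\le v\le G^2$.

The summands of $D$ lie in $[0,2\eta^3\lambda]$, and $\mathbb ED\ge\lambda/2$. Chernoff's bound therefore gives $\mathbb P(D<(1-\eta)\mathbb ED)\le e^{-1/(8\eta)}$. Bernstein's inequality gives

$$\mathbb P(|Z|>uG)\le2\exp\Big(-\frac{u^2}{2+4u/3}\Big).$$

We apply it with $u=\eta^{-3}/8$, for which $uG=\delta_0\lambda/4$. The last claim follows from $(1-\eta)\lambda'\ge\lambda/3$. ∎

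## Appendix C: Proofs

### C.1 Proof of Theorem 3

*Lower bound.* Fix $0<h<1$. Let $A^1,\dots,A^m$ be i.i.d. such that $A^t/(1-h)$ has density $\phi^2$, and let $P_h$ be the law of $xA^1$. For $|\beta|\le h/r$, the pair $(\beta,P_h)$ belongs to $\mathcal M(X)$.

As $x$ is injective on $\mathcal V$, the data are equivalent to $(A^t+\beta\Pi e_t)_{t\le m}$. This is a location family whose root density lies in $H^1(\mathcal V^m)$. Its Fisher information is

$$I_h=\frac4{(1-h)^2}\sum_t\int\langle\nabla\phi,\Pi e_t\rangle^2=\frac{4\lambda}{(1-h)^2}.\tag{4}$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of $I_h$ plus the Fisher information of the prior. The squared-cosine prior on $[-h/r,h/r]$ has information $\pi^2r^2/h^2$. Thus

$$\frac1{R(X)}\le\frac{4\lambda}{(1-h)^2}+\frac{\pi^2r^2}{h^2}.$$

The claim follows from the elementary identity

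$$\min_{0<h<1}\Big(\frac p{(1-h)^2}+\frac q{h^2}\Big)=(p^{1/3}+q^{1/3})^3\qquad(p,q>0).\tag{5}$$

*Upper bound.* Least squares at a single location with $|x_s|\ge r$ is unbiased, with variance at most $1/r^2=1/(\kappa^2\lambda)$. This proves the claim when $\kappa>110^{-24}$, for a sufficiently large $C$.

Otherwise, apply Appendix B with $\eta=\kappa^{1/24}$. The set

$$I=\{b:Y^t-bx^t\in Q\text{ for all }t\}$$

is a compact interval of length at most $2/r$, and it contains $\beta$. On $I$, the function $S(b)=\sum_t\psi_t(Y^t-bx^t)$ is continuous and nonincreasing. Define

$$\hat\beta=\max\big(\{b\in I:S(b)\ge0\}\cup\{\min I\}\big).$$

Then $(\hat\beta-\beta)S(\hat\beta)\ge0$. Since $S(\beta)=Z$, Lemma 11(c) implies

$$\min(|\hat\beta-\beta|,\delta_0)\,D\le|Z|.\tag{6}$$

On $\mathcal E$ we have $|Z|<\delta_0D$, and hence $|\hat\beta-\beta|\le|Z|/D$. Outside $\mathcal E$ we use $|\hat\beta-\beta|\le2/r$. Lemma 12 gives

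$$\mathbb E(\hat\beta-\beta)^2\le\frac v{(1-\eta)^2(\lambda'+v)^2}+\frac C{r^2}e^{-c/\eta}.$$

Now $v/(\lambda'+v)^2\le1/(4\lambda')$ and $r^2=\eta^{48}\lambda$. Therefore

$$4\lambda\,\mathbb E(\hat\beta-\beta)^2\le\frac1{(1-\eta)^2(1-55\eta)}+C\eta^{-48}e^{-c/\eta}\le1+C\eta.\qquad∎$$

### C.2 Proof of Proposition 4

Discard zero rows and repeated rows of $x$. Below, $n$ can be any upper bound on the number of remaining rows, which accounts for the last assertion of the proposition.

Put $u_s=x_s/|x_s|$ and $K'=\{a\in\mathcal V:\max_s|\langle u_s,a\rangle|<1\}$. Since $|x_s|^2\le m$, we have $\lambda\le m\lambda_1(K')$.

For $0<h\le1$, define

$$\chi(z)=\cos\Big(\frac\pi{2h}(|z|-1+h)_+\Big)\mathbf 1\{|z|<1\}.$$

This function is even and log-concave. On $(-1,1)$, the function $w=-2\log\chi$ satisfies, almost everywhere,

$$w''(z)=\frac{\pi^2}{2h^2\chi(z)^2}\mathbf 1\{|z|>1-h\},$$

which is nondecreasing in $|z|$.

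For $\sigma>0$, let $p$ be the probability density on $K'$ proportional to $e^{-W}$, where

$$W(a)=\frac{|a|^2}{2\sigma^2}+\sum_sw(\langle u_s,a\rangle).$$

Then $\sqrt p\in H_0^1(K')$. Extended by zero, $p$ is compactly supported with Lipschitz gradient, so $0=\int\Delta p=\int(|\nabla W|^2-\Delta W)p$. It follows that

$$4\lambda_1(K')\le\int|\nabla W|^2p=\int p\,\Delta W\le\frac m{\sigma^2}+\sum_s\int w''(\langle u_s,a\rangle)\,p(a)\,da .$$

Under $p$, the density of $\langle u_s,a\rangle$ is proportional to $e^{-z^2/(2\sigma^2)}\chi(z)^2q_s(z)$, where $q_s$ results from integrating the remaining factors over $\mathcal V\cap u_s^\perp$. The function $q_s$ is even, and it is log-concave by Prékopa's theorem on marginals. It is therefore nonincreasing in $|z|$. By Chebyshev's association inequality, removing the factor $q_s$ and renormalizing can only increase the mean of $w''$. With $g$ standard normal, we obtain

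$$4\lambda_1(K')\le\frac m{\sigma^2}+\frac{n\pi^2}{2h^2}\cdot\frac{\mathbb P(1-h<|\sigma g|<1)}{\mathbb E\chi(\sigma g)^2}.$$

For $h=1$ and $\sigma\to\infty$, the last ratio tends to $2$. This gives $4\lambda\le\pi^2nm$.

If $n\ge2m$, take $h<1$, $L=\log(n/m)$ and $\sigma^2=(1-h)^2/(2L)$. Then $\mathbb P(|\sigma g|>1-h)\le e^{-L}=m/n\le1/2$, so the ratio is at most $2m/n$. Thus

$$4\lambda\le m^2\Big(\frac{2L}{(1-h)^2}+\frac{\pi^2}{h^2}\Big),$$

and (5) completes the proof. ∎

### C.3 Proof of Theorem 5

Proposition 4 gives $\lambda\le CN(n,m)$ for every binary design. The lower bound on $R(X)$ follows from Theorem 3.

*Part 1.* We may assume that $m$ exceeds a large constant. Keeping only the first $\min(n,\lfloor e^{m/32}\rfloor)$ locations changes $N(n,m)$ by at most a constant factor, so we also assume $n\le e^{m/32}$.

By Hoeffding's inequality, all rows satisfy $|\bar X_s|\le1/2$, except with probability at most $2ne^{-m/8}$. In that case $|x_s|^2\ge3m/4$ for all $s$. If $n<96$, least squares at one location has risk at most $4/(3m)$, which suffices.

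Otherwise let $k=\min(m,\lfloor n/2\rfloor)\ge48$. For a fixed set $S$ of size $k$, the variables $T_t=k^{-1/2}\sum_{s\in S}X_s^t$ are independent and $1$-sub-Gaussian, so $\mathbb Ee^{T_t^2/4}\le\sqrt2$. Hence

$$\mathbb P\Big(\sum_tT_t^2>u\Big)\le2^{m/2}e^{-u/4}.$$

Take $u=4k\log(en/k)+6m$ and apply a union bound over the at most $(en/k)^k$ sets $S$. Centering does not increase Euclidean norms. So with probability at least $1-e^{-m}$,

$$\Gamma\le4\log(en/k)+6m/k\le m/4 .$$

Proposition 6 now bounds the risk by $C/(nm)$ if $n<2m$, and by $C/(m^2\log(n/m))$ if $n\ge2m$.

*Part 2.* The standard singular value bounds for sub-Gaussian matrices give $\|XX^\top/m-I_n\|_{\rm op}\to0$ in probability when $n=o(m)$ (Vershynin, 2018, Theorem 4.6.1). Moreover, $xx^\top=XX^\top-m\bar X\bar X^\top$ and $\mathbb E|\bar X|^2=n/m\to0$. The smallest eigenvalue of $xx^\top$ is therefore $(1+o_P(1))m$.

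When $x$ has rank $n$, the substitution $y=xa$ maps $K$ onto $(-1,1)^n$, with $\nabla_a=x^\top\nabla_y$. The cube has eigenvalue $n\pi^2/4$, so $4\lambda\ge(1-o_P(1))\pi^2nm$. Proposition 4 and Theorem 3 give the claim.

*Part 3.* Put $L=\log(n/m)$, so that $L\to\infty$ and $L=o(m)$. By Proposition 4 and Theorem 3, it suffices to prove $4\lambda\ge(2-o_P(1))m^2L$.

Let $\tilde X$ be uniform on $\{-1,1\}^m$, and put $q(a)=\mathbb P(\langle\tilde X,a\rangle>1)$. We use three known results.

- *The $\varepsilon$-net theorem* (Blumer et al., 1989, Appendix A2). Suppose $n>m$ and $\varepsilon n\ge8$. A sample of $n$ i.i.d. points in $\mathbb R^m$ meets every open half-space of probability greater than $\varepsilon$, except with probability at most $2(2en/(m+1))^{m+1}2^{-\varepsilon n/2}$.
- *The contraction principle* (Ledoux and Talagrand, 1991, Theorem 4.4). If $|b_t|\le|a_t|$ for all $t$, then $q(b)\le2q(a)$.
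- *Kolmogorov's lower bound* (ibid., Lemma 8.1). For each $\gamma>0$ there are $M_\gamma,c_\gamma>0$ with the following property. If $b\neq0$, $u\ge M_\gamma|b|$ and $u\|b\|_\infty\le c_\gamma|b|^2$, then $\mathbb P(\langle\tilde X,b\rangle>u)\ge\exp(-(1+\gamma)u^2/(2|b|^2))$.

Apply the first result with $\varepsilon=L^2e^{-L}$, so that $\varepsilon n=L^2m$. If $\sum_ta_t=0$, then $\langle x_s,a\rangle=\langle X_s,a\rangle$. Thus, with probability tending to one,

$$q(a)\le L^2e^{-L}\qquad\text{whenever }\sum_ta_t=0\text{ and }\|a\|_x<1.\tag{7}$$

We work on this event, with $L$ large. For any $a\ne0$, we have $\lim_{j\to\infty}q(ja)\ge1/4$. So by (7), no nonzero $a$ with $\sum_ta_t=0$ lies in the kernel of $x$. This means that $\mathcal V=\{a:\sum_ta_t=0\}$.

Fix $\gamma>0$, and put $\zeta=c_\gamma/(2L)$ and $\varrho=(1+\gamma)/\sqrt{2L}$. Let $b(a)$ be obtained by clipping each coordinate of $a$ to $[-\zeta,\zeta]$. We claim that $|b(a)|\le\varrho$ for all $a\in K$.

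Suppose instead that $u=|b(a)|/\varrho>1$. Then

$$\frac{u}{|b(a)|}=\frac1\varrho\ge M_\gamma,\qquad\frac{u\zeta}{|b(a)|^2}\le\frac{\zeta}{\varrho^2}\le c_\gamma .$$

The other two results give $2q(a)\ge q(b(a))\ge e^{-L/(1+\gamma)}$. This contradicts (7) and proves the claim.

It follows that each $a\in K$ has at most $\varrho^2/\zeta^2=O(L)=o(m)$ coordinates with $|a_t|\ge\zeta$. Almost everywhere on $K$, the Lipschitz vector field $\Pi b$ therefore has divergence

$$(1-1/m)\,\#\{t:|a_t|<\zeta\}\ge(1-o(1))m .$$

Integration by parts yields

$$(1-o(1))m\le\int\phi^2\operatorname{div}(\Pi b)=-2\int\phi\,\langle b,\nabla\phi\rangle\le2\varrho\sqrt\lambda .$$

Thus $4\lambda\ge(2-o(1))m^2L/(1+\gamma)^2$. As $\gamma$ was arbitrary, the proof is complete. ∎

### C.4 Proof of Proposition 6

Any nonzero row of $x$ has two entries that differ by $2$, so $|\beta|\le1$ throughout $\mathcal M(X)$.

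For $y\in\mathbb R^n$, let $\mu_y$ be the distribution on locations with $\mu_y(s)\propto e^{\theta y_s}$. In this proof, let $\psi_t(y)$ and $d_t(y)$ be the mean and variance of $s\mapsto x_s^t$ under $\mu_y$. Then $\sum_t\psi_t=0$.

For $y\in Q$ we have $\mu_y(s)\le e^{2\theta}/n=1/k$. Hence $\mu_y$ is a mixture of uniform distributions on sets of size $k$. This gives

$$|\psi(y)|^2\le\Gamma,\qquad\sum_td_t(y)=\sum_s\mu_y(s)|x_s|^2-|\psi(y)|^2\ge m/2 .$$

Define $Z$ and $D$ from these functions as in Lemma 12. The same computation gives $\mathbb EZ=0$, $\mathbb EZ^2\le\Gamma$ and $\mathbb ED\ge m/2$. Since $|\psi_t|\le2$ and $0\le d_t\le4$, Hoeffding's inequality shows that $D\ge m/4$ and $|Z|<m/48$ with probability at least $1-Ce^{-cm}$.

For $|\delta|\le1/(6\theta)$ we have $\mu_{y+\delta x^t}\ge e^{-4\theta|\delta|}\mu_y\ge\mu_y/2$. A variance is a minimum of mean squared deviations, so

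$$\frac d{d\delta}\psi_t(y+\delta x^t)=\theta\,d_t(y+\delta x^t)\ge\frac\theta2d_t(y).$$

For all other $\delta$, this derivative is still nonnegative.

The objective defining $\hat\beta_\theta$ has derivative $-\theta S(b)$, where $S(b)=\sum_t\psi_t(Y^t-bx^t)$. Optimality gives $(\hat\beta_\theta-\beta)S(\hat\beta_\theta)\ge0$. As in (6), we obtain

$$\min\Big(|\hat\beta_\theta-\beta|,\frac1{6\theta}\Big)\frac{\theta D}2\le|Z| .$$

On the event above, this implies $|\hat\beta_\theta-\beta|\le8|Z|/(\theta m)$. On its complement, the error is at most $2$. Squaring and taking expectations proves the result. ∎

### C.5 Proof of Proposition 7

Let $w$ be the matrix of weights, with rows $w_s$. Put $u=\sum_s\langle w_s,X_s\rangle$, so that $|u|\le\sqrt m\sum_s|w_s|$.

Let $g$ be standard Gaussian in $\mathbb R^m$, and define the centered vector $\zeta$ by $\zeta_s=\frac12\operatorname{sign}\langle w_s,g\rangle$. With independent copies $\zeta^t$ and $\beta=\pm1/2$, the data $Y^t=\beta X^t+\zeta^t$ follow the model $\mathcal M(X)$.

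By the Cauchy–Schwarz inequality, the variance of the estimator is

$$\mathbb E|w^\top\zeta|^2\ge\frac{(\mathbb E\langle w^\top\zeta,g\rangle)^2}m=\frac{(\sum_s|w_s|)^2}{2\pi m}\ge\frac{u^2}{2\pi m^2}.$$

Its bias is $w_0+(u-1)\beta$, whose square is at least $(1-u)^2/4$ for one of the two signs of $\beta$. The sum of these two bounds has minimum $1/(4+2\pi m^2)$ over $u$. ∎

### C.6 Proof for Example 8

By Theorem 3, it suffices to show $\lambda\sim\frac4{27}z_*^3m^3$.

Let $u(z)$ be the positive multiple of $\operatorname{Ai}(|z|-z_*)$ with $\int u^2=1$. It is positive and twice continuously differentiable, and it solves $-u''+|z|u=z_*u$. Integrating this equation against $u$ and against $zu'$ gives

$$\int(u')^2=z_*/3,\qquad\int|z|u^2=2z_*/3 .$$

*Lower bound.* The function $h=-u'/u$ satisfies $h'-h^2=z_*-|z|$. Put $k=2z_*m/3$ and $c_m=1-1/m$, and consider the vector field $\Psi(a)=c_mk\,\Pi\big(h(ka_t)\big)_{t\le m}$. On $K$,

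$$\operatorname{div}\Psi-|\Psi|^2\ge c_m^2k^2\sum_t(z_*-k|a_t|)\ge c_m^2k^2(z_*m-k)=c_m^2\,\tfrac4{27}z_*^3m^3 .$$

On the other hand, integration by parts gives

$$\int(\operatorname{div}\Psi-|\Psi|^2)\phi^2=\lambda-\int|\nabla\phi+\phi\Psi|^2\le\lambda .$$

*Upper bound.* Fix $\gamma>0$, and now put $k=(1+\gamma)2z_*m/3$ and $F(a)=\prod_t\sqrt k\,u(ka_t)$ for $a\in\mathbb R^m$. Under the density $F^2$, the law of large numbers gives $\|a\|_1\to1/(1+\gamma)$ and $\sum_ta_t\to0$ in probability. Hence also $\|\Pi a\|_1\to1/(1+\gamma)$.

Let $\chi$ be a fixed Lipschitz function with values in $[0,1]$, equal to one near $1/(1+\gamma)$ and to zero on $[1,\infty)$. The function $\tilde F(a)=F(a)\chi(\|\Pi a\|_1)$ satisfies

$$\|\tilde F\|_2\to1,\qquad\|\nabla\tilde F\|_2\le k\sqrt{mz_*/3}+O(\sqrt m).$$

Each slice of $\tilde F$ parallel to $\mathcal V$ vanishes outside $K$. Integrating the Rayleigh inequality over these slices gives

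$$\lambda\le\frac{\|\nabla\tilde F\|_2^2}{\|\tilde F\|_2^2}\le(1+\gamma+o(1))^2\,\tfrac4{27}z_*^3m^3 .$$

Letting $\gamma\to0$ completes the proof. ∎

### C.7 Proof of Theorem 9

*Part 1.* Let $\eta\le1/110$ be chosen below, and take $C_*=\eta^{-24}$. With the score of Lemma 11, set

$$\hat T=\Big|\sum_t\psi_t(Y^t)\Big|,$$

where $\psi$ is extended by zero outside $Q$. Since $|\beta|\ge\delta_0$, Lemma 11(c) gives $\hat T\ge\delta_0D-|Z|$. On the event $\mathcal E$ of Lemma 12, this is at least $\delta_0\lambda/12$.

Now condition on the data. The matrix $A_{tj}=\psi_t(Y^j)$ has zero column sums, so $\sum_tA_{t\sigma(t)}$ has mean zero for a uniform permutation $\sigma$. Its variance is $(m-1)^{-1}$ times the sum of squares of the doubly centered matrix (Hoeffding, 1951). This is at most

$$\frac1{m-1}\sum_j|\psi(Y^j)|^2\le2G^2 .$$

By Chebyshev's inequality, on $\mathcal E$ a permuted statistic is at least $\hat T$ with conditional probability at most

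$$q=\frac{288\,G^2}{(\delta_0\lambda)^2}=1152\,\eta^6 .$$

Failure to reject requires $M>\alpha(B+1)/2$. By Markov's inequality, this has conditional probability at most $2q/\alpha$. The power is thus at least $1-Ce^{-c/\eta}-2304\,\eta^6/\alpha$, which exceeds $1-\gamma$ for sufficiently small $\eta$.

*Part 2.* Take $P=P_{1/2}$ from Appendix C.1. Since $r\le\sqrt\lambda$, we have $(\beta,P)\in\mathcal M(X)$ whenever $|\beta|\le1/(2\sqrt\lambda)$. Let $p_\beta$ be the density of $(A^t+\beta\Pi e_t)_{t\le m}$. By (4), the total variation distance between $p_\beta$ and $p_0$ is at most

$$\|\sqrt{p_\beta}-\sqrt{p_0}\|_2\le\tfrac12|\beta|\sqrt{I_{1/2}}=2|\beta|\sqrt\lambda .$$

The power of a test exceeds its level by at most this distance. ∎
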